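\documentclass[conference,letterpaper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\MSE}{\mathrm{MSE}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Mismatched Rank-One Matrix Estimation\\ by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}
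\maketitle

\begin{abstract}
We study a statistician who observes a rank-one matrix $\bs\bs^T$ in Gaussian noise and computes its posterior mean with wrong values of the prior variance and of the signal-to-noise ratio. For Gaussian priors, Pourkamali and Macris obtained the limiting mean squared error (MSE) from the asymptotics of spherical integrals, under a uniform convergence hypothesis. We give a short proof of their formula by integration by parts. No free energy is computed, and the only inputs from random matrix theory are the semicircle law and the usual bound on the norm of the noise. The convergence hypothesis is not needed. In fact, the proof shows that convergence is locally uniform, even across the phase transition lines.
\end{abstract}

\section{Introduction}

The recovery of a low-rank matrix from noisy entries is a basic model of high-dimensional inference, with applications to sparse PCA \cite{DM14} and community detection \cite{DAM15}. When the statistician knows the prior and the channel, the rank-one symmetric case is well understood. The limiting mutual information and minimum mean squared error (MMSE) have been established by several methods \cite{BDM16,LM17,BM19}.

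The \emph{mismatched} case, in which the posterior is built from a wrong model, was studied for scalar and vector channels by Verd\'u \cite{V10}. For the rank-one matrix problem with Gaussian priors, Pourkamali and Macris \cite{PM21} found an explicit formula for the limiting MSE. They compute the limiting free energy from the Guionnet--Ma\"ida theorem on spherical integrals \cite{GM05}, the limit of the top eigenvalue of a spiked matrix \cite{BN11}, and two applications of Laplace's method. They then differentiate it in the parameters. To exchange limit and derivative they assume that the MSE converges uniformly, and they conjecture that this is true except possibly at the phase transition lines.

The closest later works also go through spherical integrals and the free energy. Barbier, Hou, Mondelli and S\'aenz \cite{BHMS22} treat a spherical prior and rotationally invariant noise. Niu et al.\ \cite{NL25} state a finite-rank extension of the formula of \cite{PM21}, without the convergence hypothesis, which they obtain by differentiating a limiting free energy. For other product priors, the analysis uses Parisi-type formulas \cite{CCM22,GKKZ25}.

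The contribution of this note is a direct proof of the formula of \cite{PM21}, which also establishes the conjectured uniform convergence. It rests on two facts that hold at finite $n$, each proved by integration by parts. Lemma~\ref{lem:sum} reduces the MSE to the squared norm of a posterior sample and its squared overlap with the signal. Lemma~\ref{lem:conc} shows that, for any data matrix, the squared norm concentrates at a value given by a scalar equation. Both limits are then read off from the semicircle law. We use no spherical integrals, Laplace asymptotics or differentiation of limits, and we quote no limit theorem on spiked matrices.

Several ingredients are classical. Gaussian integration by parts in the noise is standard and also appears in \cite{PM21}. The use of Bayes' rule at the matched parameters is the Nishimori identity (see \cite{LM17}). Our scalar equation is the analogue, for a quartic potential, of the saddle point equation of the spherical model. That equation, and the picture of condensation on the top eigenvector, go back to Berlin and Kac \cite{BK52} and to Kosterlitz, Thouless and Jones \cite{KTJ76}. Rigorous treatments of the spherical model use a Gaussian change of measure \cite{GM05}, steepest descent with eigenvalue rigidity \cite{BL16,LS19}, or discretization and Laplace's method \cite{B25}. Here Lemma~\ref{lem:conc} takes the place of such an analysis.

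Section~\ref{sec:setting} fixes the model and Section~\ref{sec:main} states the theorem. The complete proof is in Section~\ref{sec:analysis}, and Section~\ref{sec:conclusion} comments on its scope.

\section{Problem Setting}\label{sec:setting}

Let $\bs\in\bR^n$ have i.i.d.\ $\cN(0,\sigma^2)$ entries. Let $\bZ$ be an independent symmetric matrix whose entries are independent up to symmetry, with law $\cN(0,1)$ off the diagonal and $\cN(0,2)$ on it. The observation at signal-to-noise ratio $\lambda$ is
\[
 \bY=\sqrt{\frac{\lambda}{n}}\,\bs\bs^T+\bZ .
\]
The statistician believes that the parameters are $\sigma'$ and $\lambda'$, and so uses the posterior density proportional to
\begin{equation}\label{eq:post}
 \exp\Big(-\frac{\|\bx\|^2}{2\sigma'^2}-\frac14\Big\|\bY-\sqrt{\frac{\lambda'}{n}}\,\bx\bx^T\Big\|_F^2\Big),\qquad \bx\in\bR^n .
\end{equation}
We write $\langle\cdot\rangle$ for the average under \eqref{eq:post} and $\bE$ for the average over $\bs$ and $\bZ$. The mismatched matrix-MSE is
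\[
 \MSE_n(\sigma,\sigma',\lambda,\lambda')=\frac1{n^2}\,\bE\big\|\bs\bs^T-\langle\bx\bx^T\rangle\big\|_F^2 .
\]
For matrices, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|$ is the operator norm.

\section{Main Result}\label{sec:main}

The following statement is \cite[Theorem 1]{PM21} with its convergence hypothesis removed.

\begin{theorem}\label{thm:main}
For all $\sigma,\sigma'>0$ and $\lambda,\lambda'\ge0$, the limit of $\MSE_n(\sigma,\sigma',\lambda,\lambda')$ as $n\to\infty$ exists and equals
\begin{equation}\label{eq:main}
\begin{cases}
 \sigma^4+\big(\frac1{\sqrt{\lambda'}}-\frac1{\lambda'\sigma'^2}\big)^2
 &\text{if }\lambda\le\frac1{\sigma^4}\text{ and }\lambda'\ge\frac1{\sigma'^4},\\[2mm]
 \sigma^4\big(1-\sqrt{\frac{\lambda}{\lambda'}}\big)^2+\frac2{\sqrt{\lambda\lambda'}}+\frac1{\lambda'^2\sigma'^4}
 +\frac{2\sigma^2}{\lambda'\sigma'^2}\big(1-\sqrt{\frac{\lambda}{\lambda'}}\big)-\frac2{\lambda\lambda'\sigma^2\sigma'^2}
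 &\text{if }\lambda\ge\frac1{\sigma^4}\text{ and }\sqrt{\lambda\lambda'}\ge\frac1{\sigma^2\sigma'^2},\\[2mm]
 \sigma^4&\text{otherwise.}
\end{cases}
\end{equation}
The convergence is uniform on compact subsets of $\{\sigma,\sigma',\lambda'>0,\ \lambda\ge0\}$.
\end{theorem}

If $\lambda'=0$, the estimator is $\sigma'^2\bI$ and $\MSE_n=\sigma^4+O(1/n)$, as claimed. From now on $\lambda'>0$, and we put
\begin{equation}\label{eq:param}
 \theta=\sqrt\lambda\,\sigma^2,\qquad b=\frac1{\sqrt{\lambda'}\,\sigma'^2},\qquad
 \tau=\max(1,\theta),\qquad t=\max(\tau,b),\qquad m=t-b .
\end{equation}
In the three cases of \eqref{eq:main} we have, respectively, $(\tau,m)=(1,1-b)$, $(\tau,m)=(\theta,\theta-b)$, and $m=0$. Substituting these values shows that \eqref{eq:main} is the single expression
\begin{equation}\label{eq:compact}
 \sigma^4-\frac{2\sigma^2}{\sqrt{\lambda'}}\,m\Big(1-\frac1{\tau^2}\Big)+\frac{m^2}{\lambda'} .
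\end{equation}
This is the form that we prove.

\begin{remark}
With $a=\sigma^2(1-\tau^{-2})$, the limit \eqref{eq:compact} is $\sigma^4-a^2+(m/\sqrt{\lambda'}-a)^2$. The last square vanishes at the matched parameters. Hence $\sigma^4-a^2$ is the limiting MMSE, and the square is the cost of the mismatch.
\end{remark}

\section{Analysis}\label{sec:analysis}

\subsection{Posterior Moments and MSE}

We rescale by setting
\[
 \bu=\frac{\bs}{\sigma\sqrt n},\qquad \bW=\frac{\bZ}{\sqrt n},\qquad
 \bA=\frac{\bY}{\sqrt n}=\theta\bu\bu^T+\bW,\qquad
 \by=\frac{\lambda'^{1/4}\bx}{\sqrt n},\qquad r=\|\by\|^2 .
\]
The law of $(\bu,\bW)$ does not depend on the parameters. Expanding the square in \eqref{eq:post}, we see that $\by$ has posterior density proportional to
\begin{equation}\label{eq:gibbs}
 \exp\Big(-\frac n4r^2-\frac n2br+\frac n2\by^T\bA\by\Big).
\end{equation}
Let $\bM=\langle\by\by^T\rangle$. Since $\bE\|\bu\|^4=1+2/n$,
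\begin{equation}\label{eq:mse}
 \MSE_n=\bE\Big\|\sigma^2\bu\bu^T-\frac{\bM}{\sqrt{\lambda'}}\Big\|_F^2
 =\sigma^4\Big(1+\frac2n\Big)-\frac{2\sigma^2}{\sqrt{\lambda'}}\,\bE[\bu^T\bM\bu]+\frac1{\lambda'}\,\bE\|\bM\|_F^2 .
\end{equation}

For every polynomial vector field $\bF:\bR^n\to\bR^n$, integration by parts against the rapidly decaying density \eqref{eq:gibbs} gives
\begin{equation}\label{eq:ibp}
 \langle\dv\bF\rangle=n\big\langle\bF^T\big((r+b)\bI-\bA\big)\by\big\rangle .
\end{equation}
The choice $\bF=\by$ yields
\begin{equation}\label{eq:virial}
 \langle r^2\rangle+b\langle r\rangle=1+\langle\by^T\bA\by\rangle .
\end{equation}
In particular $\langle r^2\rangle\le1+\|\bA\|\langle r^2\rangle^{1/2}$, so that
\begin{equation}\label{eq:L}
 \Tr\bM=\langle r\rangle\le\langle r^2\rangle^{1/2}\le L,\qquad\text{where } L=1+\|\bA\| .
\end{equation}
Averaging \eqref{eq:virial} over the noise gives an exact expression for the last term of \eqref{eq:mse}.

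\begin{lemma}\label{lem:sum}
For every $n$,
\[
 \bE\|\bM\|_F^2=1-b\,\bE\langle r\rangle+\theta\,\bE[\bu^T\bM\bu].
\]
\end{lemma}

\begin{proof}
Write $\bW=(\bG+\bG^T)/\sqrt{2n}$, where $\bG$ has i.i.d.\ $\cN(0,1)$ entries and is independent of $\bu$. Then $\by^T\bW\by=\sqrt{2/n}\sum_{i,j}G_{ij}y_iy_j$, and by \eqref{eq:gibbs},
\[
 \frac{\partial\langle y_iy_j\rangle}{\partial G_{ij}}=\sqrt{\frac n2}\,\big(\langle y_i^2y_j^2\rangle-\langle y_iy_j\rangle^2\big).
\]
By \eqref{eq:L}, these averages grow at most polynomially in $\bG$ and $\bu$. Gaussian integration by parts therefore gives $\bE\langle\by^T\bW\by\rangle=\bE\langle r^2\rangle-\bE\|\bM\|_F^2$. Now take the expectation of \eqref{eq:virial}, using $\langle\by^T\bA\by\rangle=\theta\bu^T\bM\bu+\langle\by^T\bW\by\rangle$. The terms $\bE\langle r^2\rangle$ cancel.
\end{proof}

It remains to find the limits of $\bE\langle r\rangle$ and $\bE[\bu^T\bM\bu]$.

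\subsection{Concentration of the Norm}

Let $\gamma_1\ge\dots\ge\gamma_n$ be the eigenvalues of $\bA$. On $(\gamma_1,\infty)$, the function
\[
 \varphi_n(\zeta)=\zeta-\frac1n\sum_{i=1}^n\frac1{\zeta-\gamma_i}
\]
increases strictly and continuously from $-\infty$ to $+\infty$. Let $z>\gamma_1$ be the unique solution of $\varphi_n(z)=b$, and define
\[
 \bC=\frac1n(z\bI-\bA)^{-1},\qquad \rho=\Tr\bC=z-b,\qquad \delta=r-\rho .
\]
The matrix $\bC$ is positive definite. Since $r+b=\delta+z$, identity \eqref{eq:ibp} becomes
\begin{equation}\label{eq:ibp2}
 \langle\dv\bF\rangle=\big\langle\bF^T(n\delta\,\by+\bC^{-1}\by)\big\rangle .
\end{equation}

\begin{lemma}\label{lem:conc}
For every symmetric matrix $\bA$ and every $b>0$, we have $\langle\delta^4\rangle\le9L^2/n$.
\end{lemma}

\begin{proof}
Put $q=\by^T\bC\by$, so that $0\le q\le\rho r$. With $\bF=\delta^3\bC\by$, identity \eqref{eq:ibp2} reads
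\[
 \langle\rho\delta^3+6\delta^2q\rangle=\langle n\delta^4q+r\delta^3\rangle .
\]
Since $r-\rho=\delta$ and $6x-nx^2\le9/n$ for all real $x$, it follows that
\[
 \langle\delta^4\rangle=\big\langle q\,(6\delta^2-n\delta^4)\big\rangle\le\frac9n\langle q\rangle\le\frac9n\,\rho\langle r\rangle .
\]
We have $\langle r\rangle\le L$ by \eqref{eq:L}. Also $\Tr[(z\bI-\bA)\bC]=1$ gives $\rho^2\le z\rho=1+\Tr(\bA\bC)\le1+\|\bA\|\rho$, so $\rho\le L$.
\end{proof}

\subsection{Computing the Limits}

From here on, limits of random variables are in probability. Let $w_1\ge\dots\ge w_n$ be the eigenvalues of $\bW$. We quote two standard facts.
\begin{itemize}
\item The empirical law of the $w_i$ converges weakly, in probability, to the semicircle law $\mu_{\rm SC}$, with density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$ \cite[Theorem 2.1.1]{AGZ10}. Its Stieltjes transform is $\int(\zeta-x)^{-1}d\mu_{\rm SC}(x)=1/k$ at $\zeta=k+1/k$, for $k>1$.
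\item For all $\varepsilon>0$, $\mathbb{P}(\|\bW\|>2+\varepsilon)\le2e^{-n\varepsilon^2/4}$ \cite[Theorem II.11]{DS01}.
\end{itemize}
They imply that $w_1\to2$, and that every moment of $L\le1+\theta\|\bu\|^2+\|\bW\|$ is bounded in $n$. Thus $\langle\delta^4\rangle\to0$, and variables bounded by a power of $L$ are uniformly integrable.

Since $\bA-\bW$ is positive semidefinite of rank at most one, the eigenvalues interlace: $\gamma_1\ge w_1\ge\gamma_2\ge\dots\ge\gamma_n\ge w_n$. So $\gamma_2,\dots,\gamma_n$ lie in $[w_n,w_1]$, and their empirical law also tends to $\mu_{\rm SC}$. Hence, for every constant $k>1$,
\begin{equation}\label{eq:bulk}
 \zeta_n\to k+\frac1k\qquad\Longrightarrow\qquad H_n(\zeta_n):=\frac1n\sum_{i\ge2}\frac1{\zeta_n-\gamma_i}\to\frac1k .
\end{equation}
Here $\zeta_n$ may be random, because $H_n$ is monotone to the right of $w_1$ and its limit is continuous.

We also use the matched posterior for the same data. For $\theta>0$, a star marks quantities computed from $\bA$ with $b$ replaced by $1/\theta$, which corresponds to $(\sigma',\lambda')=(\sigma,\lambda)$. By Bayes' rule,
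\begin{equation}\label{eq:bayes}
 \text{the law of $\sqrt\theta\,\bu$ given $\bA$ is the law of $\by$ under $\langle\cdot\rangle_*$.}
\end{equation}

\begin{lemma}\label{lem:norm}
We have $z\to t+1/t$ and $\bE\langle r\rangle\to t+1/t-b$.
\end{lemma}

\begin{proof}
We first recover the known limit $\gamma_1\to\tau+1/\tau$ (see \cite{FP07,BN11}) from Lemma~\ref{lem:conc}. Suppose $\theta>1$. As $\rho_*$ is a function of $\bA$, \eqref{eq:bayes} gives
\[
 \bE\big(\theta\|\bu\|^2-\rho_*\big)^4=\bE\big\langle(r-\rho_*)^4\big\rangle_*\le\frac{9\,\bE L^2}{n}\to0 .
\]
Since $\|\bu\|^2\to1$, we get $\rho_*\to\theta$ and $z_*\to\theta+1/\theta$. By \eqref{eq:bulk},
\[
 \frac1{n(z_*-\gamma_1)}=\rho_*-H_n(z_*)\to\theta-\frac1\theta>0 .
\]
Therefore $z_*-\gamma_1\to0$ and $\gamma_1\to\theta+1/\theta$. If $\theta\le1$, then $\gamma_1$ lies between $w_1$ and the top eigenvalue of $\tilde\theta\bu\bu^T+\bW$ for each $\tilde\theta>1$. Letting $n\to\infty$ and then $\tilde\theta\downarrow1$ gives $\gamma_1\to2$.

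Now fix $k>\tau$. With probability tending to one, $k+1/k-\gamma_1$ exceeds a positive constant, so \eqref{eq:bulk} gives $\varphi_n(k+1/k)\to k$. Recall that $\varphi_n$ is increasing and $\varphi_n(z)=b$. It follows that, with probability tending to one, $z<k+1/k$ if $k>t$, and $z>k+1/k$ if $\tau<k<b$. This proves $z\to t+1/t$ when $b>\tau$. When $b\le\tau$, the lower bound is supplied by $z>\gamma_1\to t+1/t$.

Finally, $\langle r\rangle=z-b+\langle\delta\rangle\to t+1/t-b$, and the expectations converge because $\langle r\rangle\le L$.
\end{proof}

\begin{lemma}\label{lem:overlap}
We have $\bE[\bu^T\bM\bu]\to m(1-1/\tau^2)$.
\end{lemma}

\begin{proof}
Suppose first that $\theta>1$. Let $\bv_1,\dots,\bv_n$ be orthonormal eigenvectors of $\bA$ for $\gamma_1,\dots,\gamma_n$, and put $\eta_i=\bv_i^T\by$. The density \eqref{eq:gibbs} is even in each $\eta_i$, so $\bM=\sum_i\langle\eta_i^2\rangle\bv_i\bv_i^T$. Taking $\bF=\eta_i\bv_i$ in \eqref{eq:ibp2} gives $(z-\gamma_i)\langle\eta_i^2\rangle=1/n-\langle\delta\eta_i^2\rangle$. Hence
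\[
 \varepsilon_n:=\sum_{i\ge2}\Big|\langle\eta_i^2\rangle-\frac1{n(z-\gamma_i)}\Big|
 \le\frac{\langle|\delta|\,r\rangle}{z-w_1}\le\frac{L\langle\delta^4\rangle^{1/4}}{z-w_1}\to0 ,
\]
because $z-w_1\to t+1/t-2>0$. By Lemma~\ref{lem:norm} and \eqref{eq:bulk}, $\sum_{i\ge2}\langle\eta_i^2\rangle\to1/t$. Consequently
\[
 \langle\eta_1^2\rangle=\langle r\rangle-\sum_{i\ge2}\langle\eta_i^2\rangle\to t-b=m,
 \qquad
 \Big(\sum_{i\ge2}\langle\eta_i^2\rangle^2\Big)^{1/2}\le\varepsilon_n+\frac1{\sqrt n\,(z-w_1)}\to0 .
\]
In other words,
\begin{equation}\label{eq:pca}
 \|\bM-m\,\bv_1\bv_1^T\|_F\to0 .
\end{equation}
This holds for every $b>0$, so it applies to $\bM_*$ with $m_*=\theta-1/\theta$. By \eqref{eq:bayes}, $\bE[\theta\bu\bu^T\mid\bA]=\bM_*$. Since $\bM$ is a function of $\bA$ and $0\le\Tr(\bM\bM_*)\le L^2$,
\[
 \theta\,\bE[\bu^T\bM\bu]=\bE\Tr(\bM\bM_*)\to m\Big(\theta-\frac1\theta\Big),
\]
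which is the claim for $\theta>1$.

Now let $\theta\le1$. For fixed $\bu,\bW,b$, the quantity $\bu^T\bM\bu=\langle(\bu^T\by)^2\rangle$ is nondecreasing in $\theta$, since by \eqref{eq:gibbs} its derivative is $n/2$ times the posterior variance of $(\bu^T\by)^2$. Comparison with any $\tilde\theta>1$ therefore gives
\[
 0\le\limsup_{n\to\infty}\bE[\bu^T\bM\bu]\le\max(\tilde\theta-b,0)\,\big(1-\tilde\theta^{-2}\big).
\]
The right side tends to $0$ as $\tilde\theta\downarrow1$, which is the claim for $\tau=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Insert Lemmas~\ref{lem:norm} and~\ref{lem:overlap} into Lemma~\ref{lem:sum}. As $\theta(1-\tau^{-2})=\tau-1/\tau$, we obtain
\[
 \bE\|\bM\|_F^2\to1-b\Big(t+\frac1t-b\Big)+m\Big(\tau-\frac1\tau\Big)
 =m\Big(\frac1t-b+\tau-\frac1\tau\Big)=m^2 .
\]
The last equality holds because either $m=0$ or $t=\tau$. Together with \eqref{eq:mse} and Lemma~\ref{lem:overlap}, this shows that $\MSE_n$ converges to \eqref{eq:compact}.

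For uniformity, let the parameters depend on $n$ and converge to a point with $\sigma,\sigma',\lambda'>0$ and $\lambda\ge0$, so that $(\theta_n,b_n)\to(\theta,b)$. Lemmas~\ref{lem:sum} and~\ref{lem:conc} and statement \eqref{eq:bayes} hold at each $n$, with matched value $1/\theta_n$. The remaining steps use the parameters only through their limits and through strict inequalities, such as $\theta>1$, $\theta<\tilde\theta$ or $k>b$, which persist for large $n$. So along every such sequence, $\MSE_n$ tends to the value of \eqref{eq:compact} at the limit point. Since \eqref{eq:compact} is continuous, this is uniform convergence on compact sets.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The formula of Pourkamali and Macris follows from the identity \eqref{eq:ibp}, applied to the fields $\by$, $\delta^3\bC\by$ and $\eta_i\bv_i$, together with one integration by parts in the noise, Bayes' rule and the semicircle law. Above the threshold $\lambda\sigma^4=1$, the proof also identifies the estimator: by \eqref{eq:pca}, it is asymptotically a multiple of the projection onto the top eigenvector of the data. At and below the threshold there is no spectral gap of order one, and Lemma~\ref{lem:sum} spares us any study of the eigenvalues at the edge. The argument relies on the statistician's prior being Gaussian, which gives the posterior the form \eqref{eq:gibbs}. It does not address general product priors.

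\end{document}
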